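\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}
\def\T{\mathbf{T}}
\def\E{\mathbb{E}}
\def\Q{\mathrm{Q}}
\def\vol{{\rm vol}\,}

\title{Deterministic approximate volume for sections of convex and non-convex $\ell_p$ balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix rationals $0<p\leq q\leq2$. We show that the volume of a compact
semi-algebraic set $\K=\{x\in\R^n:\sum_j\|A_jx\|_q^p\leq1\}$ can be approximated
within relative error $\epsilon$ by a deterministic algorithm, in time
quasi-polynomial in $1/\epsilon$ and in the dimensions of the matrices $A_j$,
and polynomial in their bit size. No conditioning, sparsity or smallness is
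assumed. The result covers all central sections of the cross-polytope and, for
$p<1$, non-convex sets. We write the volume as a log-concave integral in
auxiliary variables, and evaluate it by a gradient iteration driven by a
cubature formula with polylogarithmically many exact degrees. The second step
applies to every well-conditioned convex potential whose Hessian extends
boundedly to a complex tube.
\end{abstract}

\begin{keywords}
Volume; semi-algebraic sets; deterministic algorithms; moments; cubature; Gaussian mixtures
\end{keywords}

\begin{AMS}
68W25, 52A38, 65D32, 14P10
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Deterministic approximate volume}{Deterministic approximate volume}

\section{Introduction}

In high dimension a set usually fills an exponentially small part of any simple
set containing it, so an estimate of its volume is informative only if the error
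is {\it relative}. The general methods that achieve this efficiently use
randomness, and they use convexity or a substitute for it. Henrion, Lasserre and
Savorgnan \cite{hls} proposed a moment method that needs neither, and observed
that its cost confines it to small dimensions.

This paper gives a deterministic method with relative error and quasi-polynomial
cost in every dimension, for a classical family of sets with both convex and
non-convex members. Moments again replace random sampling. However, they are the
moments of the noise in an iteration that samples auxiliary variables. In those
variables the problem is convex and well conditioned whatever the data.\\

\noindent
{\bf Background.}
Convergence rates for the hierarchy of \cite{hls} in fixed dimension are given in
\cite{kh,stl}, and Henrion and Lasserre \cite{hl} obtain a geometric rate for
quasi-homogeneous sublevel sets. Lairez, Mezzarobba and Safey El Din \cite{lms}
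compute the volume of a fixed set in time nearly linear in the number of digits.
In arbitrary dimension, Diakonikolas and Kane \cite{dk} show that moments of
degree $\tilde O(k^2/\epsilon^2)$ determine the Gaussian measure of a sublevel
set of degree $k$ up to an {\it additive} error $\epsilon$.

For convex bodies, relative error is achieved in randomized polynomial time by
Dyer, Frieze and Kannan \cite{dfk}; see \cite{cdv} for star-shaped sets with a
large kernel. Deterministic algorithms cannot do this when the body is given by
an oracle \cite{elekes,bf}. For explicitly described bodies, the general
deterministic estimates known to us lose an exponential factor. Barvinok and
Rudelson \cite{br} estimate a section of the orthant within a factor exponential
in its codimension. Tandon \cite{tandon} obtains a factor $C^n$ in
quasi-polynomial time for polytopes with polynomially many facets. For sections
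of $\ell_p$ balls with $1\leq p\leq2$, an inscribed ellipsoid gives a factor
$C^n$ \cite{ball}. Small relative error has been reached for a cube cut by a
fixed number of separable constraints \cite{gunluk}, and under smallness
conditions by correlation decay \cite{gs} or by absence of complex zeros
\cite{barvinok}. The last work includes some non-convex sets.\\

\noindent
{\bf Contribution.}
Fix rationals $0<p\leq q\leq2$ and let
\begin{equation}\label{setk}
\K:=\Big\{x\in\R^n\::\:\sum_j\|A_jx\|_q^p\leq1\Big\},
\end{equation}
where the $A_j$ are rational matrices with $m$ rows in total, and these rows span
$\R^n$. For $p=q$ these are the central sections of the unit ball of $\ell_p^m$.
For $p=q=1$ they are the polars of zonotopes, which may have exponentially many
facets and vertices. For $p=1$, $q=2$ they are the polars of Minkowski sums of
ellipsoids. For $p<1$ they are in general not convex.

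(a) We approximate $\vol(\K)$ within a factor $1\pm\epsilon$, deterministically,
in time $\exp(\log^{O(1)}(m/\epsilon))$ times a polynomial in the bit size
(Theorem \ref{th-main}). With random bits the method takes polynomial time, also
when $p<1$.

(b) The main tool is a deterministic integration scheme for densities $e^{-W}$ on
$\R^N$ (Theorem \ref{th-cub}). It uses $W$ only through evaluations of its
gradient. Besides strong convexity, it asks that the Hessian remain bounded when
{\it all} coordinates receive small imaginary parts at once.

(c) Several ingredients are borrowed. Gaussian mixture formulas for sections of
$\ell_p$ balls are found in Eskenazis, Nayar and Tkocz \cite{ent}. Convexity in
the logarithms of the mixing variables was used by Nayar and Tkocz \cite{nt} and,
for gradient fields, by Brydges and Spencer \cite{bs} and Ye \cite{ye}. Driving a
diffusion by a cubature formula is an idea of Lyons and Victoir \cite{lv}.
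Geometric sums of moment-matching vectors, replaced one at a time, come from Kane
\cite{kane}, and Lemma \ref{lem-emb} follows Indyk \cite{indyk}. The new steps
are Lemmas \ref{lem-coef} and \ref{lem-step}, which show that each replacement
may have inverse polylogarithmic size, and the change of variables in
\S\ref{sec-change}, which makes them applicable to every set (\ref{setk}).

We do not settle the problem for arbitrary polytopes or arbitrary semi-algebraic
sets, and the deterministic running time is not polynomial.

\section{Notation, definitions and preliminary results}

We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|\cdot\|$ for the
corresponding operator norm, $\|y\|_p=(\sum_i|y_i|^p)^{1/p}$, and
$\|\cdot\|_{L^a}$ for the norm of a random variable. The letter $C$ denotes
absolute constants. A {\it Gaussian vector} has independent standard normal
coordinates.
\vspace{0.2cm}

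\noindent
{\bf Cubature.} A {\it cubature of degree $d$} in $\R^D$ is a finitely supported
random vector whose moments of total degree at most $d$ are those of a Gaussian
vector. An expectation with respect to it is a finite weighted sum.
\vspace{0.2cm}

\noindent
{\bf Potentials.} For $\rho>0$ let
$\T(\rho):=\{v\in\C^N:\|{\rm Im}\,v\|_\infty<\rho\}$.

\begin{assumption}\label{ass}
For an integer $\Lambda\geq2$, the functions $W$ and $f$ are holomorphic on
$\T(1/\Lambda)$ and real on $\R^N$. Moreover $|\nabla W(0)|\leq\Lambda\sqrt N$ and
\[
\nabla^2W\succeq\Lambda^{-1}I\ \mbox{ on }\R^N;\qquad
\|\nabla^2W\|\leq\Lambda,\quad|\nabla f|\leq1\ \mbox{ on }\T(1/\Lambda).
\]
\end{assumption}

Let $\mu_W$ be the probability measure proportional to $e^{-W}dv$ and let $v^*$
minimize $W$. Integration by parts gives
$\int\langle\nabla W,v-v^*\rangle\,d\mu_W=N$, so by strong convexity
\begin{equation}\label{second}
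|v^*|\leq\Lambda^2\sqrt N,\qquad\int|v-v^*|^2\,d\mu_W\leq\Lambda N.
\end{equation}

\noindent
{\bf Langevin iteration.} Given $0<\eta\leq1/\Lambda$ and an integer $M$, put
$D:=NM$. For $\xi=(\xi_1,\ldots,\xi_M)\in\R^D$ define $X_t=X_t(\xi)\in\R^N$ by
\begin{equation}\label{langevin}
X_0=0,\qquad X_{t+1}=X_t-\eta\nabla W(X_t)+\sqrt{2\eta}\,\xi_{t+1},
\end{equation}
and let $F(\xi):=f(X_M(\xi))$. Under Assumption \ref{ass}, the map
$v\mapsto v-\eta\nabla W(v)$ is a contraction of $\R^N$.

\subsection{Three known results}

\begin{thm}[Dalalyan and Karagulyan {\cite[Theorem 1]{dal}}]\label{th-dal}
Let Assumption \ref{ass} hold and let $\xi$ be Gaussian. The quadratic
Wasserstein distance between the law of $X_M(\xi)$ and $\mu_W$ is at most
\[
(1-\eta/\Lambda)^M\Big(\int|v|^2d\mu_W\Big)^{1/2}+1.65\,\Lambda^2\sqrt{\eta N}.
\]
\end{thm}

\begin{thm}[Maurey and Pisier \cite{pisier}]\label{th-pis}
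For a Gaussian vector $h$, a real polynomial $g$ and $a\geq2$, one has
$\|g(h)-\E g(h)\|_{L^a}\leq2\sqrt a\,\|\,|\nabla g(h)|\,\|_{L^a}$.
\end{thm}

\begin{thm}[Nisan \cite{nisan}]\label{th-nis}
For every $w\geq2$ there is a map from seeds of $O(\log^2w)$ bits to strings of
$w$ bits, computable in time $w^{O(1)}$, with the following property. For every
read-once branching program of width and length at most $w$, the laws of the
final state on a uniform string and on the image of a uniform seed are within
$1/w$ in total variation.
\end{thm}

\subsection{Two preliminary results}

\begin{lem}\label{lem-cub}
A cubature of degree $d$ in $\R^D$, with rational nodes and weights, at most
$(D+1)^d$ nodes, and coordinates $O(\sqrt d)$, can be computed in time
$(2Dd)^{O(d)}$.
\end{lem}
\begin{proof}
The Gauss--Hermite rule with $d+1$ nodes has nodes of size $O(\sqrt d)$, and its
weights and node spacings are at least $2^{-(d+1)^{O(1)}}$. Round the nodes to
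$(d+1)^{O(1)}$ bits and solve the Vandermonde system for the first $d+1$ moments.
The new weights are rational and still positive. This settles $D=1$.

The product of this rule with a cubature in $\R^{i-1}$ is a cubature in $\R^i$.
The nonnegative weights on its support that satisfy the ${i+d\choose d}$ moment
equations therefore form a nonempty polytope. Linear programming finds a vertex,
which has at most ${i+d\choose d}\leq(D+1)^d$ nonzero entries. Repeat for
$i=2,\ldots,D$.
\end{proof}

\begin{lem}\label{lem-emb}
Fix rationals $0<s<q\leq2$. Given $\ell\geq1$ and $0<\delta<1/2$, one can compute
in deterministic time $\exp(O(\log^2(\ell/\delta)))$ a rational matrix $H$ with
\[
(1-\delta)\|y\|_q\leq\|Hy\|_s\leq(1+\delta)\|y\|_q,\qquad\forall y\in\R^\ell.
\]
A randomized algorithm does so with probability $1-\delta$ in time
$(\ell/\delta)^{O(1)}$.
\end{lem}
\begin{proof}
Let $\zeta_1,\ldots,\zeta_\ell$ be independent with characteristic function
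$e^{-|t|^q}$. They have finite moments of all orders below $q$. If $\|y\|_q=1$
then $\langle\zeta,y\rangle$ has the law of $\zeta_1$, so its $s$-th absolute
moment is a constant $c_0>0$.

Let $T$ be a power of two. Clip $\zeta_i$ to $[-T,T]$, round it to a multiple of
$1/T$, and round the resulting probabilities to multiples of $T^{-6}$. This gives
independent variables $\tilde\zeta_i$, each a function of $6\log_2T$ fair bits.
Their law is computable in time $T^{O(1)}$ by Fourier inversion, and they can be
coupled so that $\E|\zeta_i-\tilde\zeta_i|^s=O(T^{-c})$ for some $c>0$. Round $y$
to a vector $\tilde y$ of multiples of $T^{-2}$. This changes
$\langle\tilde\zeta,y\rangle$ by at most $\ell/T$ for every value of
$\tilde\zeta$.

The partial sums of $\langle\tilde\zeta,\tilde y\rangle$ are bounded by $\ell T$
and take $O(\ell T^4)$ values. Hence Theorem \ref{th-nis}, with
$w=(\ell T)^{O(1)}$, replaces the fair bits by a short seed while changing
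$\E|\langle\tilde\zeta,\tilde y\rangle|^s$ by at most $1/T$. Now use the triangle
inequality in $L^s$, or subadditivity of $|\cdot|^s$ if $s<1$. For a suitable
$T=(\ell/\delta)^{O(1)}$, the average of $|\langle\tilde\zeta,y\rangle|^s$ over
all seeds lies between $c_0(1-\delta/2)^s$ and $c_0(1+\delta/2)^s$. The vectors
$\tilde\zeta$ do not depend on $y$. Take them, suitably scaled, as the rows of $H$.

For the last assertion, sample $(\ell/\delta)^{O(1)}$ seeds. The terms lie in
$[0,(\ell T)^s]$ and are H\"older continuous in $y$ with constant
$(\ell T)^{O(1)}$. So Hoeffding's inequality and a union bound over a net of
$\exp(O(\ell\log(\ell/\delta)))$ points apply.
\end{proof}

\section{Main result}

We first express $\vol(\K)$ through a potential satisfying Assumption \ref{ass}.
We then build a hierarchy of finite sums converging rapidly to $\E F(\xi)$, and
combine the two. In \S\ref{sec-lift} and \S\ref{sec-change} we fix an integer
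$k\geq1$ and treat the case
\begin{equation}\label{dyadic}
\K=\Big\{x:\sum_{j=1}^m|\langle a_j,x\rangle|^p\leq1\Big\},\qquad p=2^{1-k},
\end{equation}
where the $a_j$ span $\R^n$. Constants $C_k$ depend only on $k$.

\subsection{A determinantal integral for the volume}\label{sec-lift}
For $u\in\R^m$ let
\[
\Sigma(u):=\sum_{j=1}^me^{u_j}a_ja_j^T,\qquad\Psi(u):=\tfrac12\log\det\Sigma(u).
\]

\begin{prop}\label{prop-lift}
Let $G_{jl}$, $j\leq m$, $l\leq k$, be the absolute values of independent
standard normal variables, and put $u_j:=-\sum_{l=1}^k2^l\log G_{jl}$. Then
\begin{equation}\label{formula}
\vol(\K)=\frac{(2^{2^k-1}\pi)^{n/2}}{\Gamma(1+n/p)}\;\E\,e^{-\Psi(u)}.
\end{equation}
\end{prop}
\begin{proof}
By homogeneity,
$\Gamma(1+n/p)\vol(\K)=\int\exp(-\sum_j|\langle a_j,x\rangle|^p)\,dx$. Applying
$k$ times the classical identity $e^{-\sqrt s}=\E\exp(-s/(2G_{jl}^2))$, $s\geq0$,
gives
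\[
e^{-|t|^p}=\E\,e^{-\tau_jt^2},\qquad
\tau_j:=\prod_{l=1}^k(2G_{jl}^2)^{-2^{l-1}}=2^{1-2^k}e^{u_j}.
\]
Substitute $t=\langle a_j,x\rangle$ and perform the Gaussian integral in $x$.
\end{proof}

The bounds in the next lemma do not depend on the $a_j$. This is why no
condition number appears in the final result.

\begin{lem}\label{lem-psi}
The function $\Psi$ is convex, and nondecreasing in each variable. It extends
holomorphically to $\|{\rm Im}\,u\|_\infty<1$, where $|\partial_j\Psi|\leq1$ and
$\|\nabla^2\Psi\|\leq3$.
\end{lem}
\begin{proof}
By the Cauchy--Binet formula, $\det\Sigma(u)$ is a nonnegative combination of
exponentials of sums of the $u_j$. This proves the first assertion.

Let $u=x+iy$ with $\|y\|_\infty<1$. The matrix $O$ with rows
$e^{x_j/2}a_j^T\Sigma(x)^{-1/2}$ satisfies $O^TO=I$. With
$\Theta:={\rm diag}(e^{iy_j})$ we have
$\Sigma(u)=\Sigma(x)^{1/2}\,O^T\Theta O\,\Sigma(x)^{1/2}$. The Hermitian part of
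$O^T\Theta O$ is at least $\cos(1)I\succeq I/2$. So $\Sigma(u)$ is invertible,
$\Psi$ extends to this convex domain, and the symmetric matrix
$\Pi:=O(O^T\Theta O)^{-1}O^T$ has norm at most $2$. Differentiation gives
\[
2\partial_j\Psi=e^{iy_j}\Pi_{jj},\qquad
2\partial_j\partial_l\Psi=\delta_{jl}e^{iy_j}\Pi_{jj}-e^{i(y_j+y_l)}\Pi_{jl}^2.
\]
Since $\sum_l|\Pi_{jl}|^2\leq4$, every row and column of $\nabla^2\Psi$ has
absolute sum at most $3$.
\end{proof}

\subsection{A change of variables}\label{sec-change}
We now parametrize the $G_{jl}$ so as to keep $\Psi$ convex and make the density
strongly log-concave. Let $R\geq16$ and define
\[
\varsigma(w):=\log(1+e^w),\qquad
\omega(v):=v-\frac R{16}\log\cosh\frac vR.
\]
Then $\omega'=1-\frac1{16}\tanh(v/R)$, so $\varsigma\circ\omega$ is an increasing
bijection from $\R$ onto $(0,\infty)$. Write $G_{jl}=\varsigma(\omega(v_{jl}))$.
As $\varsigma'(w)=e^{-\varsigma(-w)}$, the $v_{jl}$ are independent with density
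proportional to $e^{-U}$, where
\[
U:=U_0\circ\omega-\log\omega',\qquad U_0(w):=\tfrac12\varsigma(w)^2+\varsigma(-w).
\]
Finally, let $\psi:=-\log(\varsigma\circ\omega)$ and $S(v):=\varsigma(-v-R)^2$.

\begin{lem}\label{lem-1d}
{\rm (a)} $\psi$ and $S$ are convex and decreasing, and $U''+S''\geq1/(160R)$ on $\R$.

{\rm (b)} $\psi$, $U$ and $S$ are holomorphic for $|{\rm Im}\,v|<1/2$. There
$\psi'$, $\psi''$, $U''$ and $S''$ are bounded by $C$, and so are $U'(0)$ and $S'(0)$.

{\rm (c)} $\E\,S(v_{jl})\leq Ce^{-R/2}$.
\end{lem}
\begin{proof}
(a) Let $\sigma:=\varsigma'$, so that $\sigma'=\sigma(1-\sigma)$. The inequality
$\varsigma\varsigma''\leq\sigma^2$ amounts to $\log(1+e^w)\leq e^w$. Thus
$\log\varsigma$ is concave and increasing, as is $\omega$, and the claim on $\psi$
follows. The claim on $S$ is clear. Next,
\[
U_0'=\varsigma\sigma-(1-\sigma),\qquad
U_0''=\sigma^2+(1+\varsigma)\sigma'\geq\sigma.
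\]
Put $\gamma:=-\omega''=(16R)^{-1}\cosh^{-2}(v/R)$. Then
$(\log\omega')''\leq|\omega'''|/\omega'\leq4\gamma/R\leq\gamma/4$, and so
\[
U''\geq U_0''(\omega)\,\omega'^2-U_0'(\omega)\,\gamma-\gamma/4.
\]
If $\omega(v)\leq-1$, then $U_0'(\omega)\leq-1/2$ and $U''\geq\gamma/4$. If
$\omega(v)\geq-1$, then $U_0''(\omega)\geq1/4$ and $U_0'(\omega)\leq1+2|v|$. Using
$x\cosh^{-2}x\leq1/2$, we get in this case
\[
U''\geq\tfrac14\big(\tfrac{15}{16}\big)^2-(2+2|v|)\gamma
\geq\tfrac14\big(\tfrac{15}{16}\big)^2-\tfrac18>0.09 .
\]
Hence $U''\geq0$ everywhere and $U''\geq1/(160R)$ for $v\geq-R$. For $v\leq-R$ we
have $S''\geq2\sigma(-v-R)^2\geq1/2$.

(b) For $|{\rm Im}\,w|\leq1$ we have ${\rm Re}\,e^w\geq|e^w|/2$. Therefore
\[
|\sigma|\leq\min(1,|e^w|),\quad|\sigma'|\leq e^{-|{\rm Re}\,w|},\quad
\log(1+|e^w|/2)\leq|\varsigma|\leq C+|w|.
\]
So $(\log\varsigma)'$, $(\log\varsigma)''$, $(\varsigma^2)''$ and $U_0''$ are
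bounded, and $|U_0'|\leq C+|w|$. For $|{\rm Im}\,v|<1/2$ we have
$|\omega'-1|\leq1/16$, hence $|{\rm Im}\,\omega|\leq1$ and $|\omega|\leq2|v|$. We
also have $|\omega''|+|\omega'''|\leq CR^{-1}e^{-2|{\rm Re}\,v|/R}$, so
$(1+|\omega|)|\omega''|\leq C$. The chain rule gives (b).

(c) For $t\geq0$, $\varsigma(\omega(-t))\leq e^{-t}$, and the density of $G_{jl}$
is at most $1$. So $\Pr(v_{jl}\leq-t)\leq e^{-t}$ and $\E e^{-v_{jl}/2}\leq C$.
Now use $\varsigma(w)^2\leq Ce^{w/2}$.
\end{proof}

Let $N:=km$. For $v\in\R^N$ and $0\leq\lambda\leq1$ set
\[
u_j(v):=\sum_{l=1}^k2^l\psi(v_{jl}),\quad\Phi(v):=\Psi(u(v)),\quad
W_\lambda(v):=\sum_{j,l}(U+S)(v_{jl})+\lambda\Phi(v).
\]
The expectation in (\ref{formula}) is $\E e^{-\Phi(v)}$.

\begin{prop}\label{prop-adm}
{\rm (a)} There is an integer $\Lambda\leq C_kR$ such that $W_\lambda$ and
$f:=\Phi/(\Lambda\sqrt N)$ satisfy Assumption \ref{ass} for every $\lambda\in[0,1]$.

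{\rm (b)} If $\delta:=CNe^{-R/2}<1$, then
\[
(1-\delta)\,\E e^{-\Phi}\leq\frac{\int e^{-W_1}dv}{\int e^{-W_0}dv}
\leq(1-\delta)^{-1}\,\E e^{-\Phi}.
\]
\end{prop}
\begin{proof}
(a) The function $\Phi$ is a nondecreasing convex function of convex functions,
hence convex. So $\nabla^2W_\lambda\succeq I/(160R)$. By Lemma \ref{lem-1d}(b),
$u$ maps $\T(1/C_k)$ into $\|{\rm Im}\,u\|_\infty<1$. Its Jacobian $u'$ has norm
at most $C_k$ there, because its rows have disjoint supports. Moreover
\[
\nabla^2\Phi=u'^T\,\nabla^2\Psi\,u'
+{\rm diag}\big(2^l\psi''(v_{jl})\,\partial_j\Psi\big).
\]
By Lemmas \ref{lem-psi} and \ref{lem-1d}, $\|\nabla^2W_\lambda\|\leq C_k$ and
$|\nabla\Phi|\leq C_k\sqrt N$ on this tube, and
$|\nabla W_\lambda(0)|\leq C_k\sqrt N$.

(b) In each coordinate $e^{-\lambda\Phi}$ is nondecreasing, while $S$ is
decreasing. Chebyshev's association inequality in the variable $v_{jl}$ gives
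$\E[e^{-\lambda\Phi}S(v_{jl})]\leq\E e^{-\lambda\Phi}\,\E S(v_{jl})$. With
$e^{-x}\geq1-x$ and Lemma \ref{lem-1d}(c),
\[
(1-\delta)\,\E e^{-\lambda\Phi}\leq\E\,e^{-\lambda\Phi-\sum S(v_{jl})}
\leq\E e^{-\lambda\Phi}.
\]
Divide the case $\lambda=1$ by the case $\lambda=0$.
\end{proof}

\subsection{A hierarchy of cubature formulas}
In this subsection $W$ and $f$ are any functions satisfying Assumption \ref{ass}.
Given $0<\epsilon<1/2$, take in (\ref{langevin})
\[
\eta:=\frac{\epsilon^2}{64\Lambda^4N},\qquad
M:=\Big\lceil\frac\Lambda\eta\log\frac{8\Lambda^2\sqrt N}\epsilon\Big\rceil .
\]
Then $\Lambda\leq D\leq(N\Lambda/\epsilon)^{O(1)}$. By (\ref{second}) and Theorem
\ref{th-dal}, for Gaussian $\xi$,
\begin{equation}\label{bias}
\Big|\E F(\xi)-\int f\,d\mu_W\Big|\leq\epsilon/2 .
\end{equation}
For an even integer $r$ with $2^r\geq2rD$, put
\[
\rho:=\frac1{4\Lambda^3},\qquad B:=120\,r^2\Lambda^4,\qquad
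\theta_0:=\frac1{4B},\qquad b:=32B^2r .
\]
Let $h_1,\ldots,h_b$ be independent cubatures of degree $r^2$ in $\R^D$, and define
\begin{equation}\label{hier}
Z_a:=\sin\theta_0\sum_{i=1}^a(\cos\theta_0)^{i-1}h_i,\qquad\Q_r:=\E\,F(Z_b).
\end{equation}
Thus $\Q_r$ is a finite sum. Three lemmas will show that it is close to $\E F(\xi)$.

\begin{lem}\label{lem-jac}
Let $E_t:\C^D\to\C^N$ select the $t$-th block. Let $v_t\in\R^N$ and
$w_t\in\C^N$ with $\|w_t\|_\infty\leq\rho$. Then the matrices
\[
J_0=0,\qquad J_{t+1}=\big(I-\eta\nabla^2W(v_t+w_t)\big)J_t+\sqrt{2\eta}\,E_{t+1}
\]
satisfy $\|J_t\|\leq2\sqrt\Lambda$. In particular $X_t$ and $F$ are
$2\sqrt\Lambda$-Lipschitz on $\R^D$.
\end{lem}
\begin{proof}
Apply the Schwarz lemma on the complex line through $v_t$ in direction $w_t$. It
gives
\[
\|\nabla^2W(v_t+w_t)-\nabla^2W(v_t)\|\leq2\Lambda^2\|w_t\|_\infty\leq1/(2\Lambda).
\]
So the factor multiplying $J_t$ has norm at most $1-\eta/(2\Lambda)$. Since
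$J_tE_{t+1}^T=0$, we get
$\|J_{t+1}\|^2\leq(1-\eta/(2\Lambda))\|J_t\|^2+2\eta$, and $\|J_t\|^2\leq4\Lambda$
by induction. For $v_t=X_t$ and $w_t=0$, $J_t$ is the Jacobian of $X_t$.
\end{proof}

Fix $z\in\R^D$ and $0<s\leq1$. For $\xi,h\in\R^D$ write, near $\theta=0$,
\[
\Xi(\theta):=z+s(\xi\cos\theta+h\sin\theta),\qquad
X_t(\Xi(\theta))=\sum_{i\geq0}X_t^{(i)}\theta^i,
\]
and let $P_t(\theta):=\sum_{i\leq r}X_t^{(i)}\theta^i$. For fixed $\xi$,
$X_t^{(i)}$ is a polynomial in $h$ of degree at most $i$. By Cauchy's estimates,
each derivative of $X_t$ or $F$ of positive order is bounded on $\R^D$. So the
coefficients grow at most polynomially in $(\xi,h)$, and all moments below are
finite. Define
\[
Y:=\max\Big\{1,\ \max_{t\leq M,\ 1\leq i\leq r}
\big(r\|X_t^{(i)}\|_\infty/\rho\big)^{1/i}\Big\}.
\]
By construction,
\begin{equation}\label{disc}
\|P_t(\theta)-P_t(0)\|_\infty\leq\rho\qquad\mbox{for all complex }|\theta|\leq1/Y .
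\end{equation}
The next lemma is the key estimate. Although $|h|$ is of order $\sqrt D$, the
bound depends on $D$ only through $r$.

\begin{lem}\label{lem-coef}
If $\xi$ and $h$ are independent Gaussian vectors, then $\|Y\|_{L^{r^2}}\leq B$.
\end{lem}
\begin{proof}
Let $y:=\|Y\|_{L^{r^2}}$, and let $\sum_iJ_t^{(i)}\theta^i$ be the Taylor series
of the Jacobian of $X_t$ at $\Xi(\theta)$. Run the recursion of Lemma
\ref{lem-jac} with $v_t+w_t=P_t(\theta)$. By (\ref{disc}), the result is
holomorphic and bounded by $2\sqrt\Lambda$ for $|\theta|\leq1/Y$. It agrees with
that Jacobian up to order $r$. Cauchy's estimate gives
\begin{equation}\label{jcoef}
\|J_t^{(i)}\|\leq2\sqrt\Lambda\,Y^i,\qquad0\leq i\leq r.
\end{equation}
Let $x(\theta)=\sum_ix_i\theta^i$ be one of the $D$ coordinates of the
$X_t(\Xi(\theta))$.

{\it Odd orders.} The gradient of $x(\theta)$ with respect to $h$ is $s\sin\theta$
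times a row of the Jacobian. By (\ref{jcoef}) and $Y\geq1$,
\[
|\nabla_hx_i|\leq2\sinh(1)\sqrt\Lambda\,Y^{i-1},\qquad1\leq i\leq r+1.
\]
The substitution $(\theta,h)\mapsto(-\theta,-h)$ preserves $\Xi$. So for odd $i$,
$x_i$ is odd in $h$ and $\E[x_i\,|\,\xi]=0$. Theorem \ref{th-pis}, applied
conditionally on $\xi$, yields
\begin{equation}\label{odd}
\|x_i\|_{L^a}\leq5r\sqrt\Lambda\,\|Y^{i-1}\|_{L^a},\qquad
i\leq r+1\mbox{ odd},\quad2\leq a\leq r^2 .
\end{equation}

{\it Even orders.} By rotation invariance of $(\xi,h)$, the process $x(\theta)$ is
stationary, and so is each of its derivatives $g$. For $\theta>0$, Taylor's
formula gives
\[
\|g'(0)\|_{L^a}\leq2\|g(0)\|_{L^a}/\theta+\theta\|g''(0)\|_{L^a}/2 .
\]
Optimize in $\theta$ and let $g$ be the derivative of order $i-1$. For $i\geq2$
this gives Landau's inequality
\begin{equation}\label{even}
\|x_i\|_{L^a}^2\leq4\,\frac{i+1}i\,\|x_{i-1}\|_{L^a}\|x_{i+1}\|_{L^a}.
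\end{equation}

{\it Conclusion.} Let $1\leq i\leq r$ and $a=r^2/i$. Then $\|Y^l\|_{L^a}\leq y^l$
for $0\leq l\leq i$. Use (\ref{odd}) if $i$ is odd. If $i$ is even, use
(\ref{even}) and then (\ref{odd}) for $i\pm1$. In both cases
$\|x_i\|_{L^{r^2/i}}\leq15r\sqrt\Lambda\,y^{i-1}$. Now bound the maximum defining
$Y$ by a sum. Since $15r^2\sqrt\Lambda/\rho\leq B/2$,
\[
y^{r^2}\leq1+D\sum_{i=1}^r\Big(\frac B2\,y^{i-1}\Big)^{r^2/i}
=1+y^{r^2}D\sum_{i=1}^r\Big(\frac B{2y}\Big)^{r^2/i}.
\]
If $y>B$, the right side is at most $1+rD2^{-r}y^{r^2}\leq1+y^{r^2}/2$. This forces
$y^{r^2}\leq2$, a contradiction.
\end{proof}

\begin{lem}\label{lem-step}
Let $\xi$ be Gaussian and let $h$ be an independent cubature of degree $r^2$. Then
\[
|\E F(\Xi(\theta_0))-\E F(\Xi(0))|\leq9D^{3/2}2^{-r/2}.
\]
\end{lem}
\begin{proof}
For $1\leq i\leq r$, the power $x_i^r$ has degree at most $r^2$ in $h$. Its
expectation is therefore the same as for Gaussian $h$, and is at most
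$(\rho B^i/r)^r$ by Lemma \ref{lem-coef}. As $r$ is even, Markov's inequality gives
\begin{equation}\label{bad}
\Pr(Y>2B)\leq D\sum_{i=1}^r2^{-ir}\leq2D\,2^{-r}.
\end{equation}

Let $F_i$ be the Taylor coefficients of $F(\Xi(\theta))$, and put
\[
V:=\sum_{i=1}^rF_i\theta_0^i,\qquad\Delta:=F(\Xi(\theta_0))-F(\Xi(0))-V .
\]
Up to order $r$ the $F_i$ are also the coefficients of $f(P_M(\theta))$. By
(\ref{disc}), this function stays within $\sqrt N$ of its value at $0$ for
$|\theta|\leq1/Y$. Hence $|F_i|\leq\sqrt NY^i$ for $1\leq i\leq r$. If $h$ were
Gaussian, we would have $\E V=0$ by stationarity and $\|V\|_{L^2}\leq\sqrt N$ by
Lemma \ref{lem-coef}. Both facts hold for the cubature too, because $V^2$ has
degree at most $2r\leq r^2$ in $h$. So it suffices to bound $\E|\Delta|$.

Since $\E|\Xi(\theta_0)-\Xi(0)|^2\leq D$, Lemma \ref{lem-jac} gives
$\|\Delta\|_{L^2}\leq3\sqrt{\Lambda D}$. By (\ref{bad}) and Cauchy--Schwarz, the
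event $Y>2B$ contributes at most $5D^{3/2}2^{-r/2}$.

Now suppose that $Y\leq2B$, and consider the residual
\[
e_t(\theta):=P_{t+1}(\theta)-P_t(\theta)+\eta\nabla W(P_t(\theta))
-\sqrt{2\eta}\,\Xi_{t+1}(\theta).
\]
It is holomorphic for $|\theta|\leq2\theta_0$, and by (\ref{langevin}) its
coefficients of order at most $r$ vanish. The higher ones come only from the last
two terms. On this disc $\nabla W(P_t(\theta))$ stays within
$\Lambda\rho\sqrt N\leq\sqrt N$ of its value at $0$. Cauchy's estimate and the
series of sine and cosine then give
\[
|e_t(\theta_0)|\leq2^{-r}(\sqrt N+|\xi|+|h|).
\]
The real vectors $P_t(\theta_0)$ thus follow the contracting iteration
(\ref{langevin}) up to these errors, and so
\[
|X_M(\Xi(\theta_0))-P_M(\theta_0)|\leq M2^{-r}(\sqrt N+|\xi|+|h|).
\]
Cauchy's estimate also gives $|f(P_M(\theta_0))-F(\Xi(0))-V|\leq2^{-r}\sqrt N$.
Hence the event $Y\leq2B$ contributes at most $4D^{3/2}2^{-r}$.
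\end{proof}

\begin{thm}\label{th-cub}
Let Assumption \ref{ass} hold and let $L:=\log(N\Lambda/\epsilon)$.

{\rm (a)} For Gaussian $\xi$, $|\Q_r-\E F(\xi)|\leq9bD^{3/2}2^{-r/2}+2De^{-r}$.

{\rm (b)} A deterministic algorithm computes $\int f\,d\mu_W$ within $\epsilon$
using $\exp(O(\Lambda^8L^8))$ operations and evaluations of $\nabla W$ and $f$.
The evaluations are at real points of norm $e^{O(L)}$, to absolute accuracy
$e^{-O(L)}$.
\end{thm}
\begin{proof}
(a) For $a=1,\ldots,b$, condition on $Z_{a-1}$ and apply Lemma \ref{lem-step} with
$z=Z_{a-1}$, $s=(\cos\theta_0)^{a-1}$ and $h=h_a$. Summing over $a$,
\[
|\E F(Z_b+(\cos\theta_0)^b\xi)-\E F(\xi)|\leq9bD^{3/2}2^{-r/2}.
\]
We have $(\cos\theta_0)^b\leq e^{-b\theta_0^2/2}=e^{-r}$. By Lemma \ref{lem-jac},
deleting the remaining Gaussian term costs at most
$2\sqrt{\Lambda D}\,e^{-r}\leq2De^{-r}$.

(b) For some $r=O(L)$ the bound in (a) is at most $\epsilon/4$. With the cubature
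of Lemma \ref{lem-cub}, the sum $\Q_r$ has at most
$(D+1)^{r^2b}=\exp(O(\Lambda^8L^8))$ terms. Each term needs one run of
(\ref{langevin}). The nodes have norm $e^{O(L)}$, hence so do the iterates. By
contraction, an error $\epsilon/(8M)$ in each step and $\epsilon/8$ in $f$ changes
each value by at most $\epsilon/4$. Conclude with (\ref{bias}).
\end{proof}

\subsection{Computing the volume of $\K$}

\begin{thm}\label{th-main}
Fix rationals $0<p\leq q\leq2$. Let $\K$ be as in (\ref{setk}), with data of bit
size $\beta$, and let $0<\epsilon<1/4$.

{\rm (a)} A deterministic algorithm computes a number between
$(1-\epsilon)\vol(\K)$ and $(1+\epsilon)\vol(\K)$ in time
$\beta^{O(1)}\exp(O(\log^C(m/\epsilon)))$. The exponent $C$ is absolute, and the
implied constants depend only on $p$ and $q$.

{\rm (b)} A randomized algorithm does so with probability at least $3/4$ in time
polynomial in $\beta$ and $1/\epsilon$.
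\end{thm}
\begin{proof}
(a) Suppose first that $\K$ has the form (\ref{dyadic}). Choose
$R=O(\log(m/\epsilon))$ so that $\delta\leq\epsilon/8$ in Proposition
\ref{prop-adm}. By Propositions \ref{prop-lift} and \ref{prop-adm}(b), it is enough
to compute within $\epsilon/4$ the number
\[
\log\frac{\int e^{-W_1}dv}{\int e^{-W_0}dv}=-\int_0^1I(\lambda)\,d\lambda,
\qquad I(\lambda):=\int\Phi\,d\mu_{W_\lambda}.
\]
Here $-I'(\lambda)$ is the variance of $\Phi$ under $\mu_{W_\lambda}$, which is at
most $\Lambda^3N^2$ by (\ref{second}). A Riemann sum with
$O(\Lambda^3N^2/\epsilon)$ terms therefore has error $\epsilon/8$. Compute each
$I(\lambda)$ within $\epsilon/8$ by Theorem \ref{th-cub}(b). As
$\Lambda=O(\log(m/\epsilon))$, this takes $\exp(O(\log^{16}(m/\epsilon)))$
evaluations in all.

Each evaluation takes time polynomial in $\beta$ and $1/\epsilon$. Indeed,
$\|u(v)\|_\infty\leq C_k(1+|v|)$, so the $e^{u_j}$ can be replaced by rationals of
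polynomial bit size with inverse polynomial relative error. By Lemma
\ref{lem-psi}, this changes $\Psi$ and $\nabla\Psi$ by an inverse polynomial amount,
whatever the $a_j$. The determinant and inverse of $\Sigma(u)$ are then computed
exactly.

For general $\K$, choose $k$ with $2^{1-k}<p$. If $p<q$, apply Lemma \ref{lem-emb}
with $s=p$ to each block $A_j$. Stacking the blocks gives a matrix $A'$ such that
$\|A'x\|_p$ approximates $(\sum_j\|A_jx\|_q^p)^{1/p}$. Apply the lemma again, with
$(p,2^{1-k})$ in place of $(q,s)$, to reach the form (\ref{dyadic}). With
$\delta=\epsilon/(20n)$ in both steps, the volume changes by a factor between
$(1+\delta)^{-2n}$ and $(1-\delta)^{-2n}$, hence within $1\pm\epsilon/4$. The new
matrix has $\exp(O(\log^4(m/\epsilon)))$ rows. Apply the first part to it with
error $\epsilon/2$.

(b) Use the randomized form of Lemma \ref{lem-emb}, with $\delta=\epsilon/(20m)$,
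so that the number of rows stays polynomial. Replace each $\Q_r$ by a sample mean of
$F(\xi)$. The variance of $F(\xi)$ is at most $4\Lambda D$ by Lemma \ref{lem-jac}.
By Chebyshev's inequality, polynomially many samples suffice for all the values
$I(\lambda)$.
\end{proof}

\section{Examples and discussion}

The constants above are far too large for practical use, and we report no
numerical experiments. Two examples illustrate the scope of Theorem \ref{th-main}.

\subsection{A non-convex ball}
Let $\K=\{x:\sum_j|x_j|^{1/2}\leq1\}$, so that $k=2$ and the $a_j$ are the
coordinate vectors. Then $e^{-\Psi}=\prod_jG_{j1}G_{j2}^2$, and (\ref{formula})
returns the known value
\[
\vol(\K)=\frac{(8\pi)^{n/2}(2/\pi)^{n/2}}{(2n)!}=\frac{4^n}{(2n)!}.
\]
The convex hull has volume $2^n/n!$, so $\K$ occupies only a fraction
$n^{-n+o(n)}$ of it. Theorem \ref{th-main} applies to every rational central
section of this set.

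\subsection{Symmetric sections of a simplex}
Let $c_1,\ldots,c_m$ be rational vectors of rank $d<m$, and consider the polytope
\[
\mathbf P:=\Big\{(y,z)\in\R_+^{2m}\::\:\sum_j(y_j-z_j)c_j=0,\quad
\sum_j(y_j+z_j)\leq1\Big\}.
\]
Put $n:=m-d$, let the columns of $A$ be a basis of the linear relations among the
$c_j$, and let $\K=\{x:\|Ax\|_1\leq1\}$. In the coordinates $y-z=Ax$, $y+z=t$, the
fiber over $x$ is a simplex of volume $(1-\|Ax\|_1)^m/m!$. Integrating over $x$ gives
\[
{\rm vol}_{m+n}(\mathbf P)=2^{-(m+n)/2}\det(A^TA)^{1/2}\,\frac{n!}{(m+n)!}\,\vol(\K).
\]
So the volume of $\mathbf P$ is obtained within $1\pm\epsilon$ in deterministic
quasi-polynomial time, for every codimension $d$. The polynomial-time estimate of
\cite{br} has a factor exponential in $d$. When the $c_j$ are the signed incidence
vectors of the edges of a graph, $\mathbf P$ is the polytope of nonnegative
circulations of total flow at most one, with each edge usable in both directions.

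\section{Concluding remarks}

For the sets (\ref{setk}), relative approximation of the volume in high dimension
requires neither randomness nor convexity of $\K$, at quasi-polynomial cost. The
argument uses the convexity of $\Psi$ and its bounded extension to a complex tube,
and both hold for all data.

The restriction $p\leq2$ is essential to the method. For $p>2$ the function
$e^{-|t|^p}$ is not a mixture of centered Gaussians, and neither is the indicator
of an interval. Sections of the cube, and general polytopes, are therefore not
covered. Since Theorem \ref{th-cub} does not depend on the form of the potential,
any representation of their volumes as in Proposition \ref{prop-adm}, with
polylogarithmic $\Lambda$ and efficiently computable $W_\lambda$ and
$\nabla W_\lambda$, would extend the result to them. We also leave open whether
Theorem \ref{th-main}(a) holds in polynomial time.

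\end{document}
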